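# A SHORT PROOF OF TAGAWA'S HIERARCHY OF GENERALIZED CONVEXITIES FOR NEUSTADT DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Arrow and Enthoven [1] and Mangasarian [8] showed that quasi-convexity and pseudo-convexity can replace convexity in much of differentiable programming. Tagawa [12] carried this theory over to functions on a linear topological space which are differentiable in the sense of Neustadt [9]. For such functions on a convex set he obtained the hierarchy

$$\text{convex}\ \Rightarrow\ \text{pseudo-convex}\ \Rightarrow\ \text{strictly quasi-convex}\ \Rightarrow\ \text{quasi-convex},$$

together with a first-order characterization of continuous convex functions on an open convex set. We take these as the main result of [12], since its two long arguments are devoted to them, and we derive both from one short lemma. We also prove his sufficient condition for optimality, Theorem 5.1 of [12], in full.

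The difficulty is that a Neustadt differential need not be linear, so it need not vanish at an interior maximum. In each of the two arguments, Tagawa maximizes along a segment, distinguishes two cases, and finds a second point by a mean value theorem for one-sided derivatives. Diewert [3] extended the middle implication to Dini derivatives of functions lower semicontinuous on segments; see also [2, Proposition 4.14]. The closest proof known to us is that of Ivanov [5, Lemma 1 and Theorem 3]. He passes to a small interval by semicontinuity and minimizes an auxiliary function there, obtaining a mean value inequality and hence local monotonicity. He then continues to a maximal interval and classifies the possible shapes of the graph. Fechner [4] also uses the openness of the set on which quasi-convexity fails.

We keep the passage to a small interval, but minimize the function itself and use descent towards *both* ends of the segment. This gives a contradiction at once, with no mean value theorem, monotonicity criterion or continuation argument. The statements are known, and what we offer as new is this proof. For the optimality theorem our claim is smaller. The proof below removes the pseudo-cones and the appeal to [11, Theorem 3.4] made in [12], but it is the classical argument of [8], and we do not improve on that argument.

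Section 2 contains the lemma. Section 3 treats convexity, Section 4 the hierarchy, and Section 5 the programming problem. In Section 6 we note that the lemma also gives Diewert's theorem, and add two examples. No result of the papers cited is used in the proofs.

## 2. Differentiability and descent.

Throughout, $X$ and $Y$ are real linear topological spaces, $Y$ is Hausdorff, $A$ is a convex subset of $X$, and $f$ is a real-valued function on $X$. For given $x,y\in A$ we write $x_t=x+t(y-x)$.

DEFINITION 2.1 (cf. [9], [12]). A mapping $g:X\to Y$ is *differentiable at $x$ in the sense of Neustadt* if the limit

$$g_x(v)=\lim_{\substack{\varepsilon\to0+\\ w\to v}}\frac{g(x+\varepsilon w)-g(x)}{\varepsilon}$$

exists in $Y$ for every $v\in X$. The word "differentiable" will always have this meaning.

Taking $w=v$ shows that $g_x(v)$ is the one-sided directional derivative.

DEFINITION 2.2. A function $h:[0,1]\to R$ has the *descent property* if, whenever $h(s)<h(t)$, there are arbitrarily small $\varepsilon>0$ with

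$$h(t+\varepsilon(s-t))<h(t).$$

This is a weak form of the derivative-free pseudo-convexity of Ortega and Rheinboldt [10].

LEMMA 2.1. *Let $h:[0,1]\to R$ be lower semicontinuous and have the descent property, and let $0<c<1$. Then*

(i) *$h(c)\le\max\{h(0),h(b)\}$ for every $b\in(c,1]$;*

(ii) *if $h(0)<h(1)$, then $h(c)<h(1)$.*

PROOF. (i) Otherwise, by lower semicontinuity, $h>\max\{h(0),h(b)\}$ on some interval $[c,d]$ with $c<d<b$. Let $m$ minimize $h$ on $[c,d]$. Since $h(0)<h(m)$ and $h(b)<h(m)$, the descent property gives values below $h(m)$ at points arbitrarily near $m$ on both sides. On at least one side these points lie in $[c,d]$, a contradiction.

(ii) Descent from $1$ towards $0$ gives $b\in(c,1)$ with $h(b)<h(1)$. By (i), $h(c)\le\max\{h(0),h(b)\}<h(1)$. ∎

We shall apply the lemma to functions of the form

$$h(t)=f(x_t)-kt,\qquad 0\le t\le1, \tag{2.1}$$

where $f$ is differentiable on $A$, $x,y\in A$ and $k\in R$. Since $x_{t+\varepsilon(s-t)}=x_t+\varepsilon(x_s-x_t)$, we have, for $s,t\in[0,1]$,

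$$\lim_{\varepsilon\to0+}\frac{h(t+\varepsilon(s-t))-h(t)}{\varepsilon}=f_{x_t}(x_s-x_t)-k(s-t). \tag{2.2}$$

The limit is finite for $s=0$ and $s=1$, so $h$ is continuous. If the right side of (2.2) is negative whenever $h(s)<h(t)$, then $h$ has the descent property.

## 3. Convexity.

PROPOSITION 3.1 ([12, Proposition 3.1]). *Let $A$ be open and convex. Then $f$ is continuous and convex on $A$ if and only if*

(a) *$f$ is differentiable on $A$, and*

(b) *$f_x(y-x)\le f(y)-f(x)$ for all $x,y\in A$.*

PROOF. "If" part: Fix $x,y\in A$ and take $k=f(y)-f(x)$ in (2.1), so that $h(0)=h(1)=f(x)$. By (b), the right side of (2.2) is at most $h(s)-h(t)$. Hence $h$ has the descent property, and Lemma 2.1 (i) gives $h(t)\le f(x)$, that is,

$$f(x_t)\le(1-t)f(x)+tf(y).$$

For continuity, use Definition 2.1 with $v=0$, noting that $f_x(0)=0$. There are $\delta>0$ and a neighborhood $U$ of $0$ such that $|f-f(x)|\le\varepsilon$ on $x+\varepsilon U$ whenever $0<\varepsilon<\delta$. Each $x+\varepsilon U$ is a neighborhood of $x$, so $f$ is continuous at $x$.

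"Only if" part: This is the standard argument with difference quotients. Fix $x\in A$ and $v\in X$, and put

$$q_\varepsilon(w)=\frac{f(x+\varepsilon w)-f(x)}{\varepsilon}.$$

As $A$ is open, there are $r>0$ and a neighborhood $W$ of $v$ with $x\pm rW\subset A$. Replacing $W$ by $W\cap(2v-W)$, we may assume $W=2v-W$. For $w\in W$, convexity makes $q_\varepsilon(w)$ nondecreasing in $\varepsilon\in[-r,r]\setminus\{0\}$. In particular, $q_\varepsilon(v)$ decreases to a finite limit $p\ge q_{-r}(v)$ as $\varepsilon\to0+$. For $0<\varepsilon\le\delta\le r$ and $w\in W$,

$$2p-q_\delta(2v-w)\le 2q_\varepsilon(v)-q_\varepsilon(2v-w)\le q_\varepsilon(w)\le q_\delta(w),$$

where the middle inequality is midpoint convexity. By continuity of $f$, both outer terms tend to $p$ when first $w\to v$ and then $\delta\to0+$. This proves (a), with $f_x(v)=p$.

If $v=y-x$ with $y\in A$, convexity gives $q_\varepsilon(v)\le f(y)-f(x)$ for $0<\varepsilon\le1$, and (b) follows. ∎

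## 4. Pseudo-convexity and quasi-convexity.

From now on the convex set $A$ need not be open.

DEFINITION 4.1 (cf. [8], [12]). The function $f$ is *pseudo-convex* on $A$ if it is differentiable on $A$ and, for $x,y\in A$, the inequality $f_x(y-x)\ge0$ implies $f(y)\ge f(x)$.

DEFINITION 4.2 (cf. [1], [8]). The function $f$ is *quasi-convex* on $A$ if its sublevel sets in $A$ are convex. Equivalently, $f(x_t)\le\max\{f(x),f(y)\}$ for $x,y\in A$ and $0<t<1$. It is *strictly quasi-convex* on $A$ if, for all such $x,y,t$, the inequality $f(x)<f(y)$ implies $f(x_t)<f(y)$.

PROPERTY 1. *A function which is differentiable and convex on $A$ is pseudo-convex on $A$.*

PROOF. Letting $t\to0+$ in $(f(x_t)-f(x))/t\le f(y)-f(x)$ gives $f_x(y-x)\le f(y)-f(x)$. ∎

For open $A$, Proposition 3.1 allows us to assume continuity instead of differentiability, as Property 1 is worded in [12]. For general $A$, differentiability has to be assumed, as it is in the hierarchy of [12]: consider $-\sqrt{|x|}$ on $A=[0,1]$.

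PROPERTY 2. *A function which is pseudo-convex on $A$ is both strictly quasi-convex and quasi-convex on $A$.*

PROOF. Take $k=0$ in (2.1). If $h(s)<h(t)$, pseudo-convexity gives $f_{x_t}(x_s-x_t)<0$. Thus $h$ has the descent property, and the assertions are Lemma 2.1 (ii) and Lemma 2.1 (i) with $b=1$. ∎

PROPERTY 3 (cf. [6], [8]). *A function which is strictly quasi-convex on $A$ and continuous on the segments of $A$ is quasi-convex on $A$.*

PROOF. Put $h(t)=f(x_t)$, and suppose that $h(c)>\max\{h(0),h(1)\}$ for some $c\in(0,1)$. The intermediate value theorem gives $b\in(c,1)$ with $h(0)<h(b)<h(c)$. This contradicts strict quasi-convexity on the segment from $x$ to $x_b$. ∎

Among the functions differentiable on $A$, denote by $F_1,F_2,F_3,F_4$ those which are convex, pseudo-convex, strictly quasi-convex and quasi-convex on $A$, respectively. All are continuous on segments by (2.2), so Properties 1–3 give the hierarchy.

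THEOREM 4.1 ([12, Section 4]). *For every convex subset $A$ of a real linear topological space,*

$$F_1\subset F_2\subset F_3\subset F_4.$$

None of the inclusions can be reversed in general; see Example 2.

## 5. Quasi-convex programming.

DEFINITION 5.1 (cf. [11], [12]). For $\bar x\in A$, let $P(A,\bar x)$ be the intersection, over all neighborhoods $N$ of $\bar x$, of the closed convex cones generated by $(A\cap N)-\bar x$.

DEFINITION 5.2 (cf. [12]). Let $B$ be a closed convex cone in $Y$. A mapping $g:X\to Y$ is *$B$-quasi-convex* on $A$ if $\{x\in A\mid g(x)\in y+B\}$ is convex for every $y\in Y$.

The next theorem is stated in [12] for Banach spaces, but no norm is needed.

THEOREM 5.1 ([12, Theorem 5.1]). *Let $f$ be pseudo-convex on the convex set $A$, and let $g$ be $B$-quasi-convex on $A$ and differentiable at $\bar x\in A$. Suppose that $g(\bar x)\in B$, and that a number $\eta>0$ and a continuous linear functional $y^*$ on $Y$ satisfy*

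$$y^*(y)\le0=y^*(g(\bar x))\qquad\text{for all }y\in B, \tag{5.1}$$

$$\eta f_{\bar x}(v)+y^*(g_{\bar x}(v))\ge0\qquad\text{for all }v\in P(A,\bar x). \tag{5.2}$$

*Then $\bar x$ minimizes $f$ on $D=\{x\in A\mid g(x)\in B\}$.*

PROOF. Let $x\in D$ and $v=x-\bar x$. The set $D$ is convex, so $\bar x+\varepsilon v\in D$ for $0<\varepsilon\le1$. Every neighborhood of $\bar x$ contains such a point, whence $v\in P(A,\bar x)$. By (5.1),

$$y^*(g_{\bar x}(v))=\lim_{\varepsilon\to0+}\frac{y^*(g(\bar x+\varepsilon v))}{\varepsilon}\le0.$$

Now (5.2) gives $f_{\bar x}(v)\ge0$, and pseudo-convexity gives $f(x)\ge f(\bar x)$. ∎

The $B$-quasi-convexity of $g$ served only to make $D$ convex; compare Lasserre [7] for the smooth finite-dimensional case.

COROLLARY. *Let $f$ be pseudo-convex on $A$, and let $g_1,\dots,g_n:X\to R$ be differentiable and quasi-convex on $A$. Suppose that $\bar x\in A$, $\eta>0$ and $\zeta_1,\dots,\zeta_n\ge0$ satisfy $g_i(\bar x)\le0$ for all $i$, $\sum_i\zeta_ig_i(\bar x)=0$, and*

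$$\eta f_{\bar x}(v)+\sum_i\zeta_i(g_i)_{\bar x}(v)\ge0\qquad\text{for all }v\in P(A,\bar x).$$

*Then $\bar x$ minimizes $f$ on $\{x\in A\mid g_i(x)\le0,\ i=1,\dots,n\}$.*

PROOF. Apply the theorem with $g=(g_1,\dots,g_n)$, with $B$ the nonpositive orthant of $R^n$, and with $y^*(y)=\sum_i\zeta_iy_i$. The sets in Definition 5.2 are intersections of convex sublevel sets, and hence convex. ∎

## 6. Remarks.

The proof of Property 2 works unchanged under the weaker hypotheses of Diewert's theorem, which we quote from [5, Theorem 3]. Suppose only that $f$ is lower semicontinuous on the segments of $A$ and that, for $x,y\in A$,

$$f(y)<f(x)\quad\text{implies}\quad\liminf_{\varepsilon\to0+}\frac{f(x+\varepsilon(y-x))-f(x)}{\varepsilon}<0.$$

Then each function $t\mapsto f(x_t)$ is lower semicontinuous and has the descent property. By Lemma 2.1, $f$ is quasi-convex and strictly quasi-convex ("semistrictly quasiconvex" in [5]). The saving over [5] therefore does not come from stronger assumptions.

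EXAMPLE 1. Lower semicontinuity cannot be omitted from Lemma 2.1. The function equal to $1$ at $1/2$ and to $0$ elsewhere on $[0,1]$ has the descent property, but violates (i).

EXAMPLE 2. Let $X=A=R$. The following three functions are locally Lipschitz and have one-sided derivatives everywhere, so they are differentiable in the sense of Neustadt. The function $x+x^3$ has positive derivative and is not convex, so it lies in $F_2\setminus F_1$. The function $x^3$ is strictly increasing and has zero derivative at $0$, so it lies in $F_3\setminus F_2$. The function $f(x)=\min\{x,0\}$ is nondecreasing and has $f(-1)<f(0)=f(1)$, so it lies in $F_4\setminus F_3$.
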